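# The exact cost of a missing shift in alternate direction iterative methods for saddle point systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second alternate direction iterative (ADI) scheme of Luo, Cui and Zhang solves with the diagonal blocks $A_1,A_2$ of a saddle point matrix without shifting them. We determine the cost of this choice for possibly nonsymmetric blocks with $\|A_i-\frac{\Delta+\delta}{2}I\|_2\le\frac{\Delta-\delta}{2}$, where $0<\delta<\Delta$. We consider all deterministic methods that access each block once per step, by a product or by a solve with a nonnegative diagonal shift of size at most $s$. In the worst case over dimensions and data, their best convergence factor is exactly

$$\frac{\Delta-\delta}{\Delta+\delta+2\min\{s,\sqrt{\delta\Delta}\}}.$$

With $\kappa=\Delta/\delta$, such methods therefore need order $\kappa$ steps without a shift and order $\sqrt\kappa$ steps with the best one. For $k$ steps that use only unshifted solves, the lower bound $(\kappa-1)/(\kappa+3)$ on the factor holds for every constraint matrix $B$ of full row rank at least $4k+1$. A stationary ADI scheme attains the optimal order when $B$ has bounded condition number. An explicit sparse example exhibits the gap.

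**MSC:** 65F10; 65F08; 65Y20

**Keywords:** Alternate direction iterative method; Generalized saddle point system; Lower bound; Optimal convergence factor

## 1 Introduction

We are concerned with the linear system

$$\mathscr Az:=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}=:b.\tag{1}$$

Here $A\in\mathbb R^{n\times n}$ has positive definite symmetric part, $B\in\mathbb R^{m\times n}$, $C=C^T\succeq0$ and $BB^T+C\succ0$. Applications are surveyed in [1]. The main case, modeled on planar incompressible flow, is

$$A=\operatorname{diag}(A_1,A_2),\qquad B=[B_1,B_2],\qquad C=0.\tag{2}$$

For this case, Benzi et al. [2, 3] developed the dimensional splitting, which groups $A_i$ with $B_i$. Luo, Cui and Zhang [4] introduced the crosswise splitting $\mathscr A=\mathscr B_1+\mathscr B_2$, with

$$\mathscr B_1=\begin{bmatrix}A_1&0&0\\0&0&B_2^T\\0&-B_2&0\end{bmatrix},\qquad \mathscr B_2=\begin{bmatrix}0&0&B_1^T\\0&A_2&0\\-B_1&0&0\end{bmatrix},$$

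and the iteration

$$\begin{cases}(\mathscr D_1+\mathscr B_1)z^{(k+\frac12)}=(\mathscr D_1-\mathscr B_2)z^{(k)}+b,\\(\mathscr D_2+\mathscr B_2)z^{(k+1)}=(\mathscr D_2-\mathscr B_1)z^{(k+\frac12)}+b.\end{cases}\tag{3}$$

In place of the usual shift $\alpha I$ they took

$$\mathscr D_1=\operatorname{diag}\big(0,\alpha I,\tfrac\alpha2I\big),\qquad \mathscr D_2=\operatorname{diag}\big(\alpha I,0,\tfrac\alpha2I\big).\tag{4}$$

They proved convergence for $0<\alpha\le\min_i\lambda_{\min}(A_i+A_i^T)$, without a rate. Their other scheme combines (4) with the dimensional splitting, and is of the selective relaxation type studied in [5, 6].

The zero blocks in (4) make (3) solve with $A_1$ and $A_2$ themselves. We ask how fast any method with this feature can be, and how much a shift would help. Fix $0<\delta<\Delta$ and let $\mathcal C$ be the class of real square matrices with

$$\Big\|A-\frac{\Delta+\delta}2I\Big\|_2\le\frac{\Delta-\delta}2.\tag{5}$$

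For symmetric $A$ this says $\delta I\preceq A\preceq\Delta I$. Every matrix with positive definite symmetric part $H(A)$ satisfies (5) with $\delta=\frac12\lambda_{\min}(H(A))$ and $\Delta=2/\lambda_{\min}(H(A^{-1}))$. Put

$$\kappa=\frac\Delta\delta,\qquad\omega=\sqrt{\delta\Delta},\qquad\varrho(s)=\frac{\Delta-\delta}{\Delta+\delta+2\min\{s,\omega^2/s\}}\quad(0\le s\le\infty).$$

Then

$$\varrho(0)=\varrho(\infty)=\frac{\kappa-1}{\kappa+1},\qquad q:=\varrho(\omega)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Our lower bounds concern deterministic methods on $\mathcal C$, in dimensions at least proportional to the number of steps. For $C=0$, we show that a solve with $A+sI$ reduces the smallest worst-case error by exactly the factor $\varrho(s)$. Under (2), with the worst $B$, diagonal shifts of size at most $s$ give exactly $\varrho(\min\{s,\omega\})$ per step. Hence neither variable parameters nor transpose-free Krylov acceleration can bring (3)–(4) below order $\kappa$ steps. Shifting the two blocks and adjusting the other parameters gives order $\sqrt\kappa$ when $B$ is well conditioned.

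The closest earlier results are the following.

- For polynomial methods in a single matrix, the optimal factor $\varrho(0)$ on a disc is classical (Zarantonello's lemma; see [7]).
- Lower bounds for general algorithms based on products were proved by Nemirovsky [8], by Dereziński, Epperly and Meyer [9], and, for saddle point problems, by Ouyang and Xu [10]. These models do not allow solves.
- Woodworth and Srebro [11] allow proximal steps and obtain lower bounds of order $\sqrt\kappa$.
- Giselsson [12] gives tight rates of order $\sqrt\kappa$ for Douglas–Rachford splitting with a strongly monotone and cocoercive operator.
- Park and Ryu [13] give exact complexities for iterating one fixed map.

The order $\sqrt\kappa$ for a freely chosen scalar shift is thus familiar. To our knowledge, the new points are the exact factor for each shift, the treatment of noncommuting matrix shifts, and the barrier of order $\kappa$ when products and exact solves are both available.

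Section 2 describes the class of methods. Section 3 contains the lower bounds and the methods that attain them. Section 4 gives the example, and Section 5 concludes.

## 2 The ADI methods and their cost

Take arbitrary nonnegative diagonal matrices in (3),

$$\mathscr D_1=\operatorname{diag}(D_1,E_2,F_1),\qquad\mathscr D_2=\operatorname{diag}(E_1,D_2,F_2),\tag{6}$$

such that both half steps are nonsingular. They may change at every step. One step requires a solve with $A_1+D_1$, a solve with $A_2+D_2$, and computations with $B_1,B_2$.

The products $A_2x_2^{(k)}$ and $A_1x_1^{(k+1/2)}$ on the right of (3) are already known, because $(A_i+D)x=h$ gives $A_ix=h-Dx$. So $k$ steps from $z^{(0)}=0$ use only $k$ solves with each block. This suggests the following definition.

**Definition 1** A *call* to $A$ chooses a vector $h$ and a *shift* $D$, which is a symmetric positive semidefinite matrix or the symbol $\infty$. It returns $(A+D)^{-1}h$ in the first case and $Ah$ in the second. A *method* is a deterministic procedure that knows $B,C,b,\delta,\Delta$, learns about $A$ only through calls, and returns an approximate solution. Under (2), calls are made to $A_1$ and $A_2$ separately, in any order.

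Calls may depend on all earlier answers, and all other computation is free. There are no calls to $A^T$.

The scheme (3)–(4) is a method that uses only $D=0$. So is GMRES from a zero initial guess, left preconditioned by that scheme. Indeed, its $k$th iterate is determined by $z^{(1)},\dots,z^{(k+1)}$, since the preconditioned residual of $z^{(j)}$ is $z^{(j+1)}-z^{(j)}$.

Let $\bar z$ be the solution of (1), and let $\|\cdot\|$ denote the Euclidean or spectral norm. The *error* of an approximation $z$ is $\|z-\bar z\|_*$, where

$$\|(x,y)\|_*^2=\omega^2\|x\|^2+\|B^Ty\|^2+(\delta+\Delta)\,y^TCy.$$

Define

$$G=BB^T+\omega C,\quad K=I-2B^TG^{-1}B,\quad Z=qK,\quad\Gamma=(I-Z^2)^{1/2},\quad\nu=\frac q{\sqrt{1-q^2}},$$

$$u_0=2\nu\,\Gamma^{-1}\big(f-B^TG^{-1}(Bf+\omega g)\big),\qquad R=\|u_0\|.$$

We shall see that $R$ is the smallest worst-case error over $A\in\mathcal C$ when no call is made. Since $-I\preceq K\preceq I$, the eigenvalues of $K$ can be written as $(\omega-t_j)/(\omega+t_j)$ with $\infty\ge t_1\ge\dots\ge t_n\ge0$.

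To a shift $D$ we attach $X=q(\omega I-D)(\omega I+D)^{-1}$, with $X=-qI$ for $D=\infty$, and

$$W(D)=\Gamma(I-XZ)^{-1}(X-Z)\Gamma^{-1}.\tag{7}$$

This is a Möbius transformation of the matrix ball in the sense of Potapov [14]. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ measure how far the shifted problem is from (1).

## 3 The best convergence factor of the ADI methods

Three lemmas are needed before the main theorems. Let

$$\psi(s,t)=\frac{(\Delta-\delta)(t-s)}{2\delta\Delta+(\delta+\Delta)(s+t)+2st},$$

extended by continuity to $[0,\infty]^2$.

**Lemma 1**

(a) *$W(D)$ is symmetric and $\|W(D)\|<1$.*

(b) *For $0\le s\le\infty$, the eigenvalues of $W(sI)$ are $\psi(s,t_j)$. If $s<\infty$ and $0\preceq D\preceq sI$, then $\sigma_j(W(D))\ge\psi(s,t_j)$.*

(c) *If $C=0$, $B=[I_N,I_N]$ and $D$ is nonnegative and diagonal, then $\sigma_N(W(D))\ge q$.*

*Proof* (a) From $X-Z=X\Gamma^2-(I-XZ)Z$ we get

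$$W=\Gamma(I-XZ)^{-1}X\Gamma-Z.\tag{8}$$

This is symmetric because $(I-XZ)^{-1}X=X(I-ZX)^{-1}$. Expansion gives

$$(I-XZ)\Gamma^{-2}(I-ZX)-(X-Z)\Gamma^{-2}(X-Z)=I-X^2.$$

Hence, by (7),

$$I-W^2=\Gamma(I-XZ)^{-1}(I-X^2)(I-ZX)^{-1}\Gamma\succ0.\tag{9}$$

(b) Write $c_t=(\omega-t)/(\omega+t)$. By (7), the eigenvalues of $W(sI)$ are $q(c_s-c_t)/(1-q^2c_sc_t)$ at $t=t_j$. This expression increases with $t$. It equals $\psi(s,t)$ because

$$\frac{2q}{1-q^2}=\frac{\Delta-\delta}{2\omega},\qquad\frac{1+q^2}{1-q^2}=\frac{\Delta+\delta}{2\omega}.\tag{10}$$

The derivative of (8) in a direction $\dot X\succeq0$ is $\Gamma(I-XZ)^{-1}\dot X(I-ZX)^{-1}\Gamma\succeq0$. Since $D\preceq sI$ implies $X\succeq qc_sI$, integration along a segment gives $W(D)\succeq W(sI)$. Monotonicity of eigenvalues proves the claim.

(c) Pairing coordinates $i$ and $N+i$ splits $W$ into $N$ blocks of order two. In each block, $Z=-q\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $X=\operatorname{diag}(a,a')$ with $|a|,|a'|\le q$. By (9),

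$$\det(I-W^2)=(1-q^2)^2\,\frac{(1-a^2)(1-a'^2)}{(1-q^2aa')^2}\le(1-q^2)^2,$$

since $(1-a^2)(1-a'^2)\le(1-|aa'|)^2$. Thus every block has a singular value at least $q$. ∎

Condition (5) is equivalent to $\Phi(x,Ax)\ge0$ for all $x$, where

$$\Phi(x,w)=(w-\delta x)^T(\Delta x-w)=(\delta+\Delta)x^Tw-\omega^2\|x\|^2-\|w\|^2.$$

**Lemma 2** *There is a linear bijection $(x,w)\mapsto(u,v)$ of $\mathbb R^{2n}$, depending only on $B,C,\delta,\Delta$, with the following properties.*

(a) *The rule "$w=Ax$ if and only if $v=Uu$" is a bijection between $\mathcal C$ and the matrices with $\|U\|\le1$. The matrix $U$ is orthogonal exactly when $\Phi(x,Ax)\equiv0$, and then $A$ is normal.*

(b) *There is an affine map $v\mapsto z(v)$, independent of $A$, with $\|z(v)-z(v')\|_*=\|v-v'\|$ and $\bar z=z(Uu_0)$.*

(c) *A call with shift $D$ is equivalent to choosing $a\in\mathbb R^n$ and receiving the unique pair $(u,v)$ with*

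$$u=a+W(D)v,\qquad v=Uu.\tag{11}$$

*Proof* Put $p_+=\omega x+w$, $p_-=(\omega x-w)/q$ and

$$u=\nu\Gamma^{-1}(p_+-Zp_-),\qquad v=\nu\Gamma^{-1}(p_--Zp_+).$$

The inverse is given by $\nu p_+=\Gamma^{-1}(u+Zv)$ and $\nu p_-=\Gamma^{-1}(v+Zu)$. By (10),

$$\|u\|^2-\|v\|^2=\nu^2\big(\|p_+\|^2-\|p_-\|^2\big)=\Phi(x,w).\tag{12}$$

(a) Consider an $n$-dimensional subspace on which $\Phi\ge0$. On it, $x=0$ forces $w=0$, and $u=0$ forces $v=0$. It is therefore both the graph of some $A\in\mathcal C$ and the graph of a contraction $U$. Conversely, each such graph is a subspace of this kind.

By (12), $U$ is orthogonal exactly when $\Phi$ vanishes on the graph. In that case $A-\frac{\Delta+\delta}2I$ is a multiple of an orthogonal matrix, so $A$ is normal.

(b) Let $z=(x,y)$ satisfy $-Bx+Cy=g$, and set $w=f-B^Ty$. Then

$$Gy=qBp_-+Bf+\omega g.\tag{13}$$

Substituting this into $p_+=qp_-+2(f-B^Ty)$ gives $u=u_0$. Conversely, given $(x,w)$ with $u=u_0$, define $y$ by (13). Reversing the calculation gives $w=f-B^Ty$ and then $-Bx+Cy=g$.

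Hence the solutions of the second block row of (1) are parametrized affinely by $v$. This defines $z(v)$. The first block row says $w=Ax$, that is, $v=Uu_0$.

A difference $(x,y)=z(v)-z(v')$ has $u=0$, $w=-B^Ty$ and $Bx=Cy$. Thus $\Phi(x,w)=-\|(x,y)\|_*^2$, and (12) gives the isometry.

(c) A call amounts to receiving the pair $(x,w)$ with $w=Ax$ and $Dx+w=h$. The latter equation is $p_+-Xp_-=2\omega(\omega I+D)^{-1}h$. For $D=\infty$ it is replaced by $x=h$, that is, $p_+-Xp_-=2\omega h$. In both cases

$$\nu(p_+-Xp_-)=(I-XZ)\Gamma^{-1}(u-Wv).$$

So prescribing $h$ is equivalent to prescribing $a=u-Wv$. Uniqueness follows from $\|WU\|<1$. ∎

**Lemma 3** *Let $C=0$, let $P$ be the orthogonal projector onto $\ker B$, and put $B^+=B^T(BB^T)^{-1}$. Then*

$$u_0=\frac{\Delta-\delta}{2\omega}\,(Pf-\omega B^+g).$$

*If also $Bf=0$, then $R\ge\frac14\varrho(0)\|\bar z\|_*$ for every $A\in\mathcal C$.*

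*Proof* Here $K=2P-I$ and $\Gamma=\sqrt{1-q^2}\,I$, so the formula follows from (10).

Let $Bf=0$. The solution for $A=\omega I$ has $x=f/\omega-B^+g$ and $B^Ty=\omega B^+g$. Its norm is at most $\sqrt2\,\|f-\omega B^+g\|\le\sqrt2R/\varrho(0)$. By Lemma 2(b), every other solution is within $2R$ of it. Thus $\|\bar z\|_*\le(2+\sqrt2)R/\varrho(0)$. ∎

When $Bf=0$, Lemma 3 turns the lower bounds below into bounds on the relative error.

**Theorem 1** *Fix $B,C,b$ in (1).*

(a) *For any shifts $D_1,\dots,D_k$, some method that makes $k$ calls with these shifts has error at most $R\prod_{j=1}^k\|W(D_j)\|$ for every $A\in\mathcal C$.*

(b) *Let $n\ge2k+1$ and $\theta_1,\dots,\theta_k\in[0,1)$. Suppose a method makes at most $k$ calls, and its $j$th shift always satisfies $\sigma_{2j+1}(W(D_j))\ge\theta_j$. Then two normal matrices in $\mathcal C$ give the method identical answers, although their solutions are at distance at least $2R\prod_j\theta_j$. For one of them the error is at least $R\prod_j\theta_j$.*

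*Proof* (a) Put $r_0=u_0$ and $\theta_j=\|W(D_j)\|$. Make the $j$th call (11) with $a=r_{j-1}$, let $(u_j,v_j)$ be the answer, and set

$$r_j=r_{j-1}-(1-\theta_j^2)u_j.$$

We have $\|u_j-r_{j-1}\|=\|W(D_j)v_j\|\le\theta_j\|u_j\|$. Therefore

$$\|r_j\|^2-\theta_j^2\|r_{j-1}\|^2=(1-\theta_j^2)\big(\|u_j-r_{j-1}\|^2-\theta_j^2\|u_j\|^2\big)\le0.$$

Return $z\big(\sum_j(1-\theta_j^2)v_j\big)$. By Lemma 2(b), its error is $\|Ur_k\|\le R\prod_j\theta_j$.

(b) As in the resisting oracle arguments of [8], we construct the matrix while the method runs. After $j$ calls we keep a subspace $\mathcal K_j$ of dimension at most $j$ and a matrix $U_j$ with three properties:

- $U_j$ is isometric on $\mathcal K_j$ and zero on $\mathcal K_j^\perp$;
- each answer given so far has $u\in\mathcal K_j$ and $v=U_ju$;
- $d_j:=\operatorname{dist}(u_0,\mathcal K_j)\ge R\,\theta_1\cdots\theta_j$.

Start with $\mathcal K_0=\{0\}$ and $U_0=0$. Let the $j$th call have data $a$ and $W$, and put $\hat u=(I-WU_{j-1})^{-1}a$. Let $p$ and $r$ be the components of $\hat u$ and $u_0$ orthogonal to $\mathcal K_{j-1}$. If $p=0$, answer $(\hat u,U_{j-1}\hat u)$ and change nothing.

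Otherwise, impose on a vector $e$ the conditions

$$e\perp U_{j-1}\mathcal K_{j-1},\qquad We\perp\mathcal K_{j-1},\qquad We\perp p,\qquad We\perp r.$$

These are at most $2j$ linear conditions. By the Courant–Fischer theorem, some unit vector $e$ satisfies them and has $\sigma:=\|We\|\ge\theta_j$. Also $\sigma<1$ by Lemma 1(a). Set

$$\eta=\frac{\|p\|}{\sqrt{1-\sigma^2}},\qquad c=\frac p\eta+We.$$

Then $c$ is a unit vector orthogonal to $\mathcal K_{j-1}$. The first property therefore holds for $\mathcal K_j=\mathcal K_{j-1}\oplus\mathbb Rc$ and $U_j=U_{j-1}+ec^T$. Answer with

$$u=(\hat u-p)+\eta c=\hat u+\eta We,\qquad v=U_ju=U_{j-1}\hat u+\eta e.$$

This pair has $u\in\mathcal K_j$ and $u=a+Wv$, as required. Finally,

$$d_j^2=d_{j-1}^2-(r^Tc)^2=d_{j-1}^2-\frac{(r^Tp)^2}{\eta^2}\ge d_{j-1}^2-(1-\sigma^2)d_{j-1}^2\ge\theta_j^2d_{j-1}^2.$$

After the last call, say the $l$th, choose $U'$ that vanishes on $\mathcal K_l$ and maps $\mathcal K_l^\perp$ isometrically onto $(U_l\mathcal K_l)^\perp$. Both matrices $U_l\pm U'$ are orthogonal and reproduce all the answers. By Lemma 2, they correspond to normal matrices in $\mathcal C$ whose solutions are at distance $2\|U'u_0\|=2d_l$. ∎

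For scalar shifts and $C=0$, the two bounds coincide in large dimensions.

**Theorem 2** *Let $C=0$, and let $B$ be any matrix of full row rank with $\min\{m,n-m\}\ge2k+1$. Fix $b$ and $s_1,\dots,s_k\in[0,\infty]$. Among methods that make $k$ calls with shifts $s_1I,\dots,s_kI$, the smallest worst-case error over $A\in\mathcal C$ is exactly*

$$R\prod_{j=1}^k\varrho(s_j).$$

*Proof* Here $m$ of the numbers $t_j$ equal $\infty$ and the other $n-m$ equal $0$. By Lemma 1(b), the largest singular value of $W(sI)$ is $\max\{\psi(s,\infty),-\psi(s,0)\}=\varrho(s)$. Its multiplicity is at least $2k+1$. Both parts of Theorem 1 now give the stated value. ∎

This product is a matrix counterpart of the Blaschke products that arise in optimal recovery of bounded analytic functions [15].

We now return to the structure (2). For $0\le s\le\infty$, a *$k$-step $s$-method* is a method that makes at most $k$ calls to each block. Each call is a product, or a solve whose shift is diagonal with entries at most $s$. This includes $k$ steps of (3), (6) from a zero initial guess, provided the entries of $D_1,D_2$ are at most $s$. The sizes of $E_i,F_i$ are not restricted.

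**Theorem 3** *Assume (2), let $0\le s\le\infty$, and put $\bar s=\min\{s,\omega\}$.*

(a) *For all $B$ and $b$, some $k$-step $s$-method has error at most $R\varrho(\bar s)^k$ for all $A_1,A_2\in\mathcal C$.*

(b) *There are $B$ and $b\ne0$, with $m=4k+2$, $BB^T=2I$ and $Bf=0$, such that every $k$-step $s$-method has error at least $R\varrho(\bar s)^k$ for some normal $A_1,A_2\in\mathcal C$.*

*Proof* (a) The matrix $\operatorname{diag}(A_1,A_2)$ belongs to $\mathcal C$. A call to it with shift $\bar sI$ is one call to each block, and $\|W(\bar sI)\|\le\varrho(\bar s)$ by Lemma 1(b). Apply Theorem 1(a).

(b) Let $N=2k+1$ and

$$B_1=\begin{bmatrix}I_N&I_N\\0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0\\I_N&I_N\end{bmatrix}.$$

Take $0\ne f_1\in\ker B_1$, $f_2=0$, $g=0$ and $A_2=\Delta I$. The system and the squared norm split into two parts. The first part has matrix $A_1$, constraint matrix $[I_N,I_N]$, and the same $R$ as the whole system.

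For this part, every permitted call satisfies $\sigma_N(W(D))\ge\varrho(\bar s)$. For a solve, this follows from Lemma 1(b) if $s\le\omega$ and from Lemma 1(c) if $s>\omega$. For a product, $\sigma_N(W(\infty))=\varrho(0)\ge\varrho(\bar s)$. Apply Theorem 1(b). ∎

In particular, arbitrary nonnegative diagonal shifts are no better in the worst case than the single shift $\omega I$.

The constraint in the last proof was chosen to give the exact constant. For methods that use only solves, such as (3), the same order holds for every sufficiently large constraint matrix.

**Theorem 4** *Assume (2), let $B$ be any matrix of full row rank $m\ge4k+1$, and let $0\le s\le\omega$. There is $b\ne0$ with $Bf=0$ such that the following holds. Every method that makes no products and at most $k$ solves with each block, with symmetric shifts $0\preceq D\preceq sI$, has error at least $R\,\psi(s,\Delta)^k$ for some normal $A_1,A_2\in\mathcal C$. Here*

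$$\psi(0,\Delta)=\frac{\kappa-1}{\kappa+3},\qquad\psi(s,\Delta)\ge1-\frac{4(\delta+s)}\Delta.$$

*Proof* The form $\|B_1^Ty\|^2-\|B_2^Ty\|^2$ is semidefinite on a subspace $\mathcal Y$ of dimension at least $2k+1$. After exchanging the indices if necessary, it is nonnegative there.

Fix $A_2=\Delta I$ and eliminate $x_2$. This leaves a system (1) for $(x_1,y)$, with matrices $A_1$, $B_1$ and $C'=B_2B_2^T/\Delta$. Let $R'$ be its value of $R$. A difference of two solutions satisfies $x_2=-B_2^Ty/\Delta$, so

$$\omega^2\|x_2\|^2+\|B_2^Ty\|^2=(\delta+\Delta)y^TC'y.$$

Distances between solutions are therefore the same in the full and reduced systems.

For $y\in\mathcal Y$,

$$y^TB_1B_1^Ty\ge\frac\Delta{\Delta+\omega}\,y^T(B_1B_1^T+\omega C')y.$$

Hence $B_1^T(B_1B_1^T+\omega C')^{-1}B_1$ has at least $2k+1$ eigenvalues not less than $\Delta/(\Delta+\omega)$. Its eigenvalues are $t_j/(t_j+\omega)$, so $t_{2k+1}\ge\Delta$ in the reduced system. By Lemma 1(b) and Theorem 1(b), two normal choices of $A_1$ give identical answers and have solutions at distance at least $2R'\psi(s,\Delta)^k$.

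It remains to choose $b$ with $R'\ge R$. Apply Lemma 2 to the full system. Let $\mathcal K$ consist of the $u$-coordinates of the pairs $(x,\Delta x)$ with $x_1=0$. This is a proper subspace, so by Lemma 3 we can choose $b$ with $Bf=0$ and $0\ne u_0\perp\mathcal K$.

The matrix $A=\Delta I$ corresponds to an orthogonal $U$. Changing the sign of $U$ on $\mathcal K^\perp$ gives a normal $A'\in\mathcal C$ with $A'x=\Delta x$ whenever $x_1=0$. By normality, $A'=\operatorname{diag}(A_1',\Delta I)$. The solutions for $A$ and $A'$ are at distance $2R$. Any two solutions of the reduced system are within $2R'$ of each other, so $R'\ge R$.

The final two formulas follow from

$$1-\psi(s,\Delta)=\frac{4\Delta(\delta+s)}{\Delta^2+3\Delta(\delta+s)+\delta s}.\qquad∎$$

The method of Theorem 3(a) uses the projector onto $\ker B$. The next theorem shows that, for well-conditioned $B$, the iteration (3) itself reaches the optimal order.

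**Theorem 5** *Assume (2) with $A_1,A_2\in\mathcal C$ and $\beta_0^2I\preceq BB^T\preceq\beta_1^2I$, where $0<\beta_0\le\beta_1$. Put $\kappa_B=\beta_1/\beta_0$. For $0\le s\le\omega$, take*

$$\mathscr D_1=\operatorname{diag}(sI,\alpha I,rI),\qquad\mathscr D_2=\operatorname{diag}(\alpha I,sI,rI),$$

$$\alpha=\delta+\varrho(s)(\delta+s),\qquad r=\frac{\sqrt3\,\beta_0\beta_1}{2\omega}.$$

*Then the iteration matrix $\mathscr T$ of (3) has spectral radius at most*

$$\rho_s=\max\left\{\frac{\Delta-\delta}{\Delta+s},\ \frac{6\kappa_B\sqrt\kappa-1}{6\kappa_B\sqrt\kappa+1}\right\}\le1-\frac{1-\varrho(s)}{6\kappa_B}.$$

*Moreover, for each $\rho'>\rho_s$ we have $\|\mathscr T^k\|\le M\rho'^k$ for all $k$. The constant $M$ depends only on $\delta,\Delta,\beta_0,\beta_1,s,\rho'$, and not on the dimensions.*

*Proof* Write $\varrho=\varrho(s)$. For complex vectors and $0<\theta<1$,

$$\theta^2\|sx+w\|^2-\|\alpha x-w\|^2=(1-\theta^2)\operatorname{Re}\,(w-\delta_\theta x)^*(\Delta_\theta x-w),\tag{14}$$

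where $\delta_\theta=(\alpha-\theta s)/(1+\theta)$ and $\Delta_\theta=(\alpha+\theta s)/(1-\theta)$. The choice of $\alpha$ gives $\delta_\varrho=\delta$ and $\Delta_\varrho=\Delta$. Thus

$$\|(\alpha I-A)x\|\le\varrho\,\|(sI+A)x\|.\tag{15}$$

Also $\alpha-s=2(\omega^2-s^2)/(\Delta+\delta+2s)\ge0$. From now on let $\theta=(1+\varrho)/2$. Then

$$\delta_\theta=\frac{(\alpha-s)+(1+\varrho)\delta}{3+\varrho}\ge\frac\delta3,\qquad\Delta_\theta=\frac{\alpha+s}{1-\varrho}+\Delta\le3\Delta.\tag{16}$$

Let $\mathscr Tz=\lambda z$ with $z=(x_1,x_2,y)\ne0$. We may assume $|\lambda|\ge\varrho/\theta=(\Delta-\delta)/(\Delta+s)$. Write $\lambda=\mu^2$ with $\operatorname{Re}\mu\ge0$, and write the half-step vector as $\mu z'$ with $z'=(x_1',x_2',y')$. Then

$$\mu(\mathscr D_1+\mathscr B_1)z'=(\mathscr D_1-\mathscr B_2)z,\qquad\mu(\mathscr D_2+\mathscr B_2)z=(\mathscr D_2-\mathscr B_1)z'.\tag{17}$$

Put $\xi=(x_1,x_2')$, $\xi'=(x_1',x_2)$ and $w=-(B_1^Ty,B_2^Ty')$. The first two block rows of these equations say

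$$\mu(sI+A)\xi'=s\xi+w,\qquad\mu(\alpha\xi-w)=(\alpha I-A)\xi'.$$

By (15), $\|\alpha\xi-w\|\le\theta\|s\xi+w\|$. By (14) and (16), $w$ lies in the ball whose diameter joins $\delta\xi/3$ to $3\Delta\xi$. Therefore

$$\omega^2\|\xi\|^2+\|w\|^2\le\tfrac{10}3\Delta\operatorname{Re}\xi^*w.\tag{18}$$

Let $t=(1-\mu)/(1+\mu)$, so that $|t|\le1$, and let $J=\operatorname{diag}(I,-I)$. Adding and subtracting the third block rows in (17) gives

$$B\xi=-rt(y+y'),\qquad r(y-y')=-tBJ\xi.$$

If $t=0$, then $\xi^*w=0$, so (18) gives $\xi=w=0$ and hence $z=0$. If $t\ne0$ and $\xi=0$, then $y=y'=0$ and again $z=0$. We may thus take $t\ne0$ and $\|\xi\|=1$. With $Q=B^TB/(2r)$, we obtain

$$w=t^{-1}Q\xi+tJQJ\xi.$$

Set $l_i=\beta_i^2/(2r)$ and $a=\xi^*Q\xi/|t|^2$. Then $\operatorname{Re}\xi^*w=(a+\xi^*JQJ\xi)\operatorname{Re}t$. Hence $\operatorname{Re}t>0$ and

$$\operatorname{Re}\xi^*w\le(a+l_1)\operatorname{Re}t.$$

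The number $Y=\|Q\xi\|/|t|$ satisfies $Y\ge|t|a$ and $Y^2\ge l_0a$. If $a>l_1$, then

$$\|w\|\ge Y-|t|l_1\ge Y(1-l_1/a),$$

and so $\|w\|^2\ge l_0(a-2l_1)$. This last inequality is trivial if $a\le l_1$. Since $3l_0l_1=\omega^2$, it follows that $a+l_1\le(\omega^2+\|w\|^2)/l_0$. Now (18) yields

$$\operatorname{Re}t\ge\frac{3l_0}{10\Delta}=\frac{\sqrt3}{10\kappa_B\sqrt\kappa}\ge\frac1{6\kappa_B\sqrt\kappa}.$$

Using $|t|\le1$, we conclude that

$$|\lambda|=\frac{1+|t|^2-2\operatorname{Re}t}{1+|t|^2+2\operatorname{Re}t}\le\frac{1-\operatorname{Re}t}{1+\operatorname{Re}t}\le\rho_s.$$

The stated upper bound on $\rho_s$ follows from $1-\varrho\le2(\delta+s)/(\Delta+s)$ and $1-\varrho\le2/(\sqrt\kappa+1)$.

For the last assertion, Cauchy's formula reduces the task to bounding $\|(\lambda I-\mathscr T)^{-1}\|$ on $|\lambda|=\rho'$ uniformly over all admissible systems. Suppose there is no such bound. Then there are a sequence of systems, unit vectors $z_j$, and a number $\lambda$ with $|\lambda|=\rho'$, such that $\mathscr T_jz_j-\lambda z_j\to0$. The half-step vectors are bounded, since the symmetric part of $\mathscr D_1+\mathscr B_1$ is at least $\min\{\delta,r\}I$.

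Following Berberian [16], give bounded sequences of vectors the inner product obtained as a limit along a free ultrafilter, and factor out the sequences of norm zero. The blocks $A_i,B_i,B_i^T$ act termwise. In the resulting spaces, (17) holds exactly with $\|z\|=1$.

The argument above used only (17), (5), adjointness of $B$ and $B^T$, and $\beta_0\|y\|\le\|B^Ty\|\le\beta_1\|y\|$. All of these pass to the limit. Hence $|\lambda|\le\rho_s$, a contradiction. ∎

For $s=0$ we have $\alpha=2\delta\Delta/(\delta+\Delta)<2\delta$. The scheme in Theorem 5 is then exactly (3)–(4), applied after multiplying $B$ and $g$ by $\sqrt{\alpha/(2r)}$ and rescaling $y$. So for bounded $\kappa_B$, the rescaled scheme of [4] already has the best order available to a $0$-method. The choice $s=\omega$ gives order $\sqrt\kappa$ with subproblems of the same sparsity.

## 4 An explicit example

The matrices in Theorem 1(b) depend on the method. The next example exhibits the gap on a fixed family of sparse matrices. It has the constraint $B_1=B_2=I$ used in the experiment of [4].

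**Example 1** Let $\kappa\ge30$ and put

$$\omega^2=\frac{(\kappa+1)^2}{16\kappa},\qquad\delta=\frac\omega{\sqrt\kappa},\qquad\Delta=\omega\sqrt\kappa,\qquad\tau=1-\omega^{-2}.$$

Then $\omega^2\ge2$, $\delta+\Delta=4\omega^2$ and $\tau>1-16/\kappa$. Let $L$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere. Take $B_1=B_2=I_{2N}$ and

$$A_{1,2}=\begin{bmatrix}\omega^2(I-\tau L)&\pm\omega\tau L\\\mp\omega I&I\end{bmatrix}.$$

The inverses are just as sparse:

$$A_{1,2}^{-1}=\frac1{\omega^2}\begin{bmatrix}I&\mp\omega\tau L\\\pm\omega I&\omega^2(I-\tau L)\end{bmatrix}.$$

To verify (5), write $x=(p/\omega,\,p-d)$. Then $A_1x=(\omega(p-\tau Ld),\,-d)$, and

$$2x^TA_1x\ge\|p-\tau Ld\|^2+\|p-d\|^2+(1-\tau^2)\|d\|^2,$$

$$\|A_1x\|^2+\omega^2\|x\|^2\le\omega^2\|p-\tau Ld\|^2+(\omega^2+2)\|p-d\|^2+3\|d\|^2.$$

Since $\omega^2\ge2$ and $2\omega^2(1-\tau^2)=2(1+\tau)\ge3$, we get $\Phi(x,A_1x)\ge0$. The matrix $A_2$ is orthogonally similar to $A_1$, so both belong to $\mathcal C$.

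Choose $f_1=-f_2=(e_1,0)$ and $g=0$. Then $\bar x_2=-\bar x_1$ and $(A_1+A_2)\bar x_1=2f_1$, which gives

$$\bar x_1=\omega^{-2}(1,\tau,\dots,\tau^{N-1},0,\dots,0)^T.$$

Say that a vector has depth at most $j$ if each of its sections of length $N$ vanishes after position $j$. The vector $b$ has depth one. Diagonal scalings and linear combinations of sections do not increase depth. Neither do the solves involving $B_i$ in (3), (6). Applying $A_i^{\pm1}$ or its transpose increases depth by at most one.

An approximation built from $b$ by these operations, with $j<N$ such applications in total, therefore satisfies

$$\frac{\|x-\bar x\|^2}{\|\bar x\|^2}\ge\frac{\tau^{2j+2}-\tau^{2N}}{1-\tau^{2N}}.$$

In particular, for each $k$ and all large $N$, any $k$ steps of (3), (6) with $D_1=D_2=0$ and $z^{(0)}=0$ leave a relative error in $x$ of at least

$$(1-16/\kappa)^{2k+1}.$$

The same holds for every linear combination of these iterates, even if all parameters are chosen with full knowledge of $A$.

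On the same systems $\kappa_B=1$. Theorem 5 with $s=\omega$ gives every convergence factor above $(6\sqrt\kappa-1)/(6\sqrt\kappa+1)$, uniformly in $N$.

Table 1 shows the size of the gap for the whole class. Its entries are evaluated from the formula in Theorem 3.

**Table 1** Least number of steps with which an $s$-method guarantees error at most $10^{-6}R$ for all systems (2) with blocks in $\mathcal C$

| $\kappa$ | $s=0$ | $s\ge\omega$ |
|---|---|---|
| $10^2$ | 691 | 69 |
| $10^4$ | 69,078 | 691 |
| $10^6$ | 6,907,756 | 6,908 |

## 5 Conclusions

For blocks satisfying (5), we have found the exact worst-case convergence factor of deterministic methods based on products and diagonally shifted solves. The zero blocks in (4) force order $\kappa$ steps, and the rescaled scheme of [4] attains that order for well-conditioned constraints. With the shift $\sqrt{\delta\Delta}$, the same splitting attains order $\sqrt\kappa$ for such constraints, which no nonnegative diagonal shifts can improve.

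Nonsymmetry is essential to the gap, since projected conjugate gradients attain order $\sqrt\kappa$ for symmetric blocks. The exact factor for randomized methods or methods using transposes, and the best dependence of (3) on $\kappa_B$, are not determined here.

## References

1. Benzi, M., Golub, G.H., Liesen, J.: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
2. Benzi, M., Guo, X.-P.: A dimensional split preconditioner for Stokes and linearized Navier–Stokes equations. Appl. Numer. Math. **61**, 66–76 (2011)
3. Benzi, M., Ng, M., Niu, Q., Wang, Z.: A relaxed dimensional factorization preconditioner for the incompressible Navier–Stokes equations. J. Comput. Phys. **230**, 6185–6202 (2011)
4. Luo, S., Cui, A., Zhang, C.-y.: The alternate direction iterative methods for generalized saddle point systems. J. Inequal. Appl. **2019**, 285 (2019)
5. Gander, M.J., Niu, Q., Xu, Y.: Analysis of a new dimension-wise splitting iteration with selective relaxation for saddle point problems. BIT Numer. Math. **56**, 441–465 (2016)
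6. Niu, Q., Hou, S., Cao, Y., Jing, Y.: Algebraic spectral analysis of the DSSR preconditioner. Comput. Math. Appl. **125**, 80–89 (2022)
7. Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM, Philadelphia (2003)
8. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
9. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. Proc. Mach. Learn. Res. **336**, 1737–1770 (2026)
10. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
11. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
12. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl. **19**, 2241–2270 (2017)
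13. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. Proc. Mach. Learn. Res. **162** (2022)
14. Potapov, V.P.: The multiplicative structure of $J$-contractive matrix functions. Tr. Mosk. Mat. Obs. **4**, 125–236 (1955)
15. Osipenko, K.Yu.: Best approximation of analytic functions from information about their values at a finite number of points. Math. Notes **19**, 17–23 (1976)
16. Berberian, S.K.: Approximate proper vectors. Proc. Am. Math. Soc. **13**, 111–114 (1962)
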